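\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\deq{\triangleq}
\def\Reals{\mathbb{R}}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cY{\mathcal{Y}}
\def\mmse{\mathsf{mmse}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On MMSE Estimation from Quantized Observations:\\
A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the nonasymptotic bound of Lee, Raginsky, and Moulin for MMSE estimation of a scalar from $n$ conditionally independent observations under quantization. Their proof invokes a finite-sample Bernstein--von Mises theorem. The present one needs only a variance bound, the Cauchy--Schwarz inequality, and one explicit integral. It uses fewer assumptions, applies to every prior on the parameter interval, and yields a slightly stronger bound with an explicit constant.
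\end{abstract}

\section{Introduction}

When data must be compressed before they reach an estimator, the minimum mean-square error (MMSE) increases. The increase is called the \textit{MMSE regret}. Wolf and Ziv \cite{WolZiv} showed that the best way to quantize an observation $X$ for estimating a target $Y$ is to quantize the \textit{regression function} $\eta(X) \deq \E[Y|X]$, and Ephraim and Gray \cite{EphGra} obtained the same conclusion for weighted quadratic losses. The regret is therefore the quantization error of $\eta(X)$, a random variable whose law is rarely available in closed form.

If $X$ consists of many conditionally i.i.d.\ measurements of $Y$, one would like to replace $\eta(X)$ by $Y$ in this calculation. Samarov and Has'minskii \cite{SamHas} studied the question asymptotically. Lee, Raginsky, and Moulin \cite[Thm.~1]{LRM} bounded the cost of the replacement for every sample size and every codebook. Their proof uses Spokoiny's nonasymptotic Bernstein--von Mises theorem \cite{SpokBvM} to expand $\eta(X)$ around $Y$, and thus rests on a uniform quadratic approximation of the log-likelihood and on large-deviation bounds for the posterior.

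In this paper, we prove that theorem with no analysis of the posterior. There are two steps:
\begin{itemize}
\item In mean absolute error, $\eta(X)$ is within a factor of two of any other estimator. So we may work with the maximum likelihood estimator (MLE), which does not involve the prior.
\item The error of the MLE is bounded, sample by sample, in terms of a single weighted integral of the squared centered score. The mean of this integral is controlled by a variance.
\end{itemize}

The first step is folklore. The second begins, as is usual for M-estimators, by comparing the likelihood at the estimate and at the truth. The standard continuation splits the parameter set into shells and applies a maximal inequality on each \cite[Thm.~5.52]{Vaa}. Related bounds, with exponential tails, are due to Ibragimov and Has'minskii \cite{IbrHas}, Golubev and Spokoiny \cite{GolSpo}, Spokoiny \cite{SpokAoS}, and Barnes and Dytso \cite{BarDyt}. Controlling a one-parameter process by an integral of its derivative is also a classical device. Our contribution is to combine it with a weight that handles all distances from the truth at once, so that neither shells nor chaining are needed.

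\noindent{\bf Notation.} Throughout, $Y$ takes values in $\cY = [-A,A]$. We write $P_y$ for $P_{X_1|Y=y}$, $\E_y$ for expectation given $Y=y$, and $D(\cdot\|\cdot)$ for relative entropy. A \textit{codebook} is a set $\cC = \{y_1 < \dots < y_k\} \subset \cY$. With $y_0 \deq -A$ and $y_{k+1} \deq A$, its largest gap and its nearest-neighbor distortion are
\begin{align*}
\Delta_\cC \deq \max_{0\le j\le k}(y_{j+1}-y_j), \quad
e_\cC(y) \deq \min_{1\le j\le k}(y-y_j)^2 .
\end{align*}

\section{Performance criteria and two basic estimates}

Let $\mmse(P_{XY}) \deq \E|Y-\eta(X)|^2$. The quantity to be bounded is
\begin{align*}
\Gamma_\cC \deq \big|\E[e_\cC(\eta(X))] - \E[e_\cC(Y)]\big|,
\end{align*}
the difference between the errors that the codebook $\cC$ incurs on $\eta(X)$ and on $Y$. The two estimates of this section hold for any joint law of $X$ and $Y$. The first is the opening step of the proof in \cite{LRM}.

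\begin{proposition}\label{prop:lip}
For every codebook $\cC$,
\begin{align*}
\Gamma_\cC \le \min\big\{\Delta_\cC^2,\ 2\Delta_\cC\,\E|\eta(X)-Y|\big\}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
On $\cY$, the distance to $\cC$ is $1$-Lipschitz and takes values in $[0,\Delta_\cC]$. Its square $e_\cC$ is therefore $2\Delta_\cC$-Lipschitz and takes values in $[0,\Delta_\cC^2]$. Both $Y$ and $\eta(X)$ lie in $\cY$.
\end{IEEEproof}

The second allows us to exchange $\eta(X)$ for an estimator of our choice.

\begin{proposition}\label{prop:two}
For every measurable function $T=T(X)$ with values in $\cY$,
\begin{align*}
\E|\eta(X)-Y| \le 2\,\E|T-Y|.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Since $\eta(X)-T = \E[Y-T|X]$, Jensen's inequality gives $\E|\eta(X)-T| \le \E|Y-T|$. Now apply the triangle inequality.
\end{IEEEproof}

\section{The bound for $n$ conditionally i.i.d.\ observations}\label{sec:main}

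From now on, $X=(X_1,\ldots,X_n)$ has real coordinates that are i.i.d.\ given $Y$. We use four of the assumptions of \cite{LRM}, under their original labels. Two of them describe the model:
\begin{itemize}
\item[(C.1)] Each $P_y$ has a density $e^{\ell(\cdot,y)}$ with respect to a fixed $\sigma$-finite measure, and $\ell(u,\cdot)$ is twice differentiable on $\cY$ for every $u$.
\item[(C.2)] The Fisher information $I(y) \deq -\partial_w^2\, \E_y[\ell(X_1,w)]\big|_{w=y}$ exists and is positive for all $y\in\cY$.
\end{itemize}
As in \cite{LRM}, define the neighborhoods, the centered log-likelihood, and its derivative by
\begin{align*}
\cN_r(y) &\deq \{w\in\cY : \sqrt{I(y)}\,|w-y|\le r\},\\
\zeta_y(u,w) &\deq \ell(u,w)-\E_y[\ell(X_1,w)],\\
\xi_y(u,w) &\deq \partial_w \zeta_y(u,w).
\end{align*}
The other two assumptions are an identifiability condition and a moment condition:
\begin{itemize}
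\item[(I.2)] For some $b>0$ and all $y,w\in\cY$,
\begin{align*}
D(P_y\|P_w)\ge b\,I(y)(w-y)^2 .
\end{align*}
\item[(E.3)] For some $v_0>0$ and every $r>0$, there is $g_1(r)>0$ such that
\begin{align*}
\log\E_y\exp\bigg(\frac{\lambda\,\xi_y(X_1,w)}{\sqrt{I(y)}}\bigg)\le\frac{v_0^2\lambda^2}{2}
\end{align*}
for all $y\in\cY$, $w\in\cN_r(y)$, and $|\lambda|\le g_1(r)$.
\end{itemize}

\begin{remark}\label{rem:typo}{\em
In \cite{LRM}, (I.2) is stated on the boundary of $\cN_r(y)$ for every $r>0$, which is equivalent. The display of (E.3) there contains a misprint: it takes a supremum over $y'\in\cN_r(y)$, but has $\xi_y(X_1,y)$ in place of $\xi_y(X_1,y')$, so that $y'$ never appears. We have stated the condition as in its source, Spokoiny's $(E\mathtt{r})$ \cite[Sec.~2.2]{SpokAoS}. Section~\ref{sec:typo} shows that the theorem of \cite{LRM} would be false if the misprint were taken literally.}
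\end{remark}

\begin{theorem}\label{thm:main}
Let (C.1), (C.2), (I.2), and (E.3) hold. Then, for every law of $Y$ on $\cY$, every $n\ge1$, and every codebook $\cC$,
\begin{align}\label{eq:main}
\Gamma_\cC \le \min\bigg\{\Delta_\cC^2,\ \frac{16v_0}{b}\,\frac{\Delta_\cC}{\sqrt n}\,\E\bigg[\frac1{\sqrt{I(Y)}}\bigg]\bigg\}.
\end{align}
In particular, the bound of \cite[Thm.~1]{LRM},
\begin{align}\label{eq:LRM}
\Gamma_\cC \le L\Delta_\cC^2\min\bigg\{1,\ \frac{\E[I(Y)^{-1/2}]+\sqrt{\mmse(P_{XY})}}{\Delta_\cC\sqrt n}\bigg\},
\end{align}
holds with $L=\max\{1,16v_0/b\}$.
\end{theorem}

\noindent For $P_y=N(y,\sigma^2)$, we can take $b=1/2$ and $v_0=1$, and \eqref{eq:main} reads $\Gamma_\cC\le\min\{\Delta_\cC^2,\,32\sigma\Delta_\cC/\sqrt n\}$.

\begin{IEEEproof}
Let $T$ be the smallest maximizer on $\cY$ of the continuous function $\Lambda(w)\deq\sum_{i=1}^n\ell(X_i,w)$.\footnote{The estimator $T$ is measurable because $\{T\le t\}=\{\max_{[-A,t]}\Lambda=\max_{\cY}\Lambda\}$, and both maxima are suprema over countable dense sets. The function $\xi_y(u,w)$ is jointly measurable in $(u,w)$, being a limit of difference quotients of a function that is measurable in $u$ and continuous in $w$.} By Propositions~\ref{prop:lip} and~\ref{prop:two}, it suffices to show that, for each $y\in\cY$,
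\begin{align}\label{eq:mle}
\E_y|T-y|\le 4a, \qquad\text{where } a\deq\frac{v_0}{b\sqrt{nI(y)}}.
\end{align}
Condition on $Y=y$, and put
\begin{align*}
U\deq|T-y|,\quad c\deq nbI(y),\quad S(w)\deq\sum_{i=1}^n\xi_y(X_i,w).
\end{align*}

Every $w\in\cY$ belongs to some $\cN_r(y)$. Expanding (E.3) to second order at $\lambda=0$ shows that $\xi_y(X_1,w)$ has mean zero and variance at most $v_0^2I(y)$. By independence,
\begin{align}\label{eq:var}
\E_y[S(w)^2]\le nv_0^2I(y)=c^2a^2,\qquad w\in\cY.
\end{align}
In particular, $S$ is almost surely integrable over $\cY$. It is also the derivative of $\sum_i\zeta_y(X_i,\cdot)$ at every point, so the fundamental theorem of calculus \cite[Thm.~7.21]{Rud} gives
\begin{align*}
\int_y^T S(w)\,\d w=\Lambda(T)-\Lambda(y)+nD(P_y\|P_T)\ge cU^2 .
\end{align*}
The inequality uses $\Lambda(T)\ge\Lambda(y)$ and (I.2). By Cauchy--Schwarz,
\begin{align*}
c^2U^3\le\int_J S(w)^2\,\d w,
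\end{align*}
where $J$ is the interval between $y$ and $T$. Since $|w-y|\le U$ on $J$, it follows that
\begin{align*}
U&=\frac{a^2U}{a^2+U^2}+\frac{U^3}{a^2+U^2}\\
&\le\frac a2+\frac1{c^2}\int_\cY\frac{S(w)^2}{a^2+(w-y)^2}\,\d w .
\end{align*}
The estimator no longer appears on the right. Taking expectations and using Tonelli's theorem and \eqref{eq:var}, we obtain
\begin{align*}
\E_y[U]\le\frac a2+\int_\Reals\frac{a^2}{a^2+t^2}\,\d t=\Big(\frac12+\pi\Big)a<4a,
\end{align*}
which proves \eqref{eq:mle}.
\end{IEEEproof}

\begin{remark}{\em
The proof uses (E.3) only through the variance bound \eqref{eq:var}. The remaining hypotheses of \cite[Thm.~1]{LRM} are not used at all. These are the local conditions (I.1), (E.1), (E.2) recalled below, and the requirement that $Y$ have a density with Lipschitz logarithm.}
\end{remark}

For a fixed model and codebooks with $\Delta_\cC=O(1/k)$, the right-hand side of \eqref{eq:main} is $O(\min\{k^{-2},k^{-1}n^{-1/2}\})$. The two terms cross when $n$ is of order $k^2$, the threshold identified in \cite{SamHas,LRM}.

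\section{A counterexample to the misprinted condition}\label{sec:typo}

This section only justifies Remark~\ref{rem:typo}, and is not part of the proof of Theorem~\ref{thm:main}. The local conditions of \cite{LRM} ask for positive constants $r_0,\delta^*,g_1,\omega^*,v_0$ such that, for all $y\in\cY$, $0<r\le r_0$, $w\in\cN_r(y)$, and $|\lambda|\le g_1$:
\begin{itemize}
\item[(I.1)] $|2D(P_y\|P_w)-I(y)(w-y)^2|\le\delta^* r\,I(y)(w-y)^2$.
\item[(E.1)] $\log\E_y[e^{\lambda V}]\le v_0^2\lambda^2/2$ for $V=\xi_y(X_1,y)/\sqrt{I(y)}$.
\item[(E.2)] The same bound holds for
\begin{align*}
V=\frac{\xi_y(X_1,w)-\xi_y(X_1,y)}{\omega^* r\sqrt{I(y)}}.
\end{align*}
\end{itemize}
Read literally, the printed (E.3) is a consequence of (E.1). The next result shows that \eqref{eq:LRM} cannot then hold with an $L$ determined by the constants in the assumptions.

\begin{proposition}
Let $Y$ be uniform on $[-2\pi,2\pi]$. There is a sequence of models that satisfy (C.1), (C.2), (I.1), (I.2), (E.1), and (E.2) with common constants, but do not satisfy \eqref{eq:LRM} with any common $L$.
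\end{proposition}

\begin{IEEEproof}
Let $M\ge2$ be an integer and $\phi(y)\deq(\cos y,\sin y)$. Let $G$ be standard Gaussian in $\Reals^2$, let $Z$ have density proportional to $e^{-z^4}$, and put $\kappa\deq\E[Z^2]$. Given $Y=y$, take
\begin{align*}
X_1=\begin{cases}
M\phi(y)+G & \text{with probability } 1-M^{-2},\\
My+Z & \text{with probability } M^{-2}.
\end{cases}
\end{align*}
The sample space is the disjoint union of $\Reals^2$ and $\Reals$, which we identify with $\Reals$ by a Borel isomorphism. With $h=w-y$,
\begin{align*}
D(P_y\|P_w)=(M^2-1)(1-\cos h)+6\kappa h^2+M^2h^4 .
\end{align*}
Thus (C.1) and (C.2) hold, and $I=M^2-1+12\kappa$ lies between $\frac34M^2$ and $(1+3\kappa)M^2$. Moreover,
\begin{align*}
|2D(P_y\|P_w)-Ih^2|&\le3M^2h^4,\\
D(P_y\|P_w)&\ge\tfrac34M^2(1-\cos h+h^4).
\end{align*}
These bounds give (I.1) with $r_0=1$ and (I.2), uniformly in $M$.

In the two cases, $M^{-1}\partial_w\ell(X_1,w)$ equals
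\begin{align*}
\langle G,\phi'(w)\rangle-M\sin h \qquad\text{and}\qquad 4(Z-Mh)^3,
\end{align*}
respectively. Also, $M|h|\le2r$ on $\cN_r(y)$. Hence, with $\omega^*=1$ and $r\le1$, each of the centered variables $V$ in (E.1) and (E.2) satisfies $|V|\le B\deq K(1+\|G\|+|Z|^3)$ for an absolute constant $K$. For $|\lambda|\le1$, we get
\begin{align*}
\E_y[e^{\lambda V}]\le1+\tfrac12\lambda^2\,\E[B^2e^B],
\end{align*}
and the last expectation is finite. So (E.1) and (E.2) also hold uniformly in $M$.

Now take $n=M$ and $\cC=\{0\}$, so that
\begin{align*}
\Gamma_\cC=\E[Y^2]-\E[\eta(X)^2]=\mmse(P_{XY}).
\end{align*}
With probability at least $1-1/M\ge1/2$, all $n$ observations fall in $\Reals^2$. The likelihood is then $2\pi$-periodic, so the posterior is an equal mixture of some law and its translate by $2\pi$, and has variance at least $\pi^2$. Therefore $\Gamma_\cC\ge\pi^2/2$. For fixed $L$, however, the right-hand side of \eqref{eq:LRM} is $O(M^{-1/2})$.
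\end{IEEEproof}

\end{document}
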